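# Distributional Synthetic Controls and the Worst-Case Coverage of the Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap bands for distributional synthetic controls are known to be valid outside a null set of populations. That set contains every population meeting the exact-fit condition used for identification. We ask how much wider the bands must be to cover there, and the answer is $1+\sqrt2$. Widened by this factor, a nominal $1-\alpha$ band has asymptotic coverage at least $1-2\alpha$ at every fixed population. With any smaller factor, its worst-case coverage over populations and designs is zero. The guarantee extends to every directionally differentiable function of an asymptotically Gaussian estimator, in any norm and dimension, provided the norm of the limiting error has no atoms. We find the sharp factor for each resample size. We also show that resamples sharing a fraction $\sqrt2-1$ of their draws give asymptotically exact confidence sets, even where the bootstrap is inconsistent.

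## 1. Introduction

Distributional synthetic controls (Gunsilius, 2023) estimate the effect of a policy on a whole outcome distribution. Van Dijcke, Gunsilius and Wright (2024), henceforth VGW, use them to study tenure and job titles after return-to-office mandates. They report uniform bootstrap bands and prove their validity at almost every array of quantile functions, relative to a Gaussian measure. Identification, however, rests on the treated firm's quantile function being an exact mixture of the donors' before treatment, and such arrays form a null set. The theorem therefore gives no guarantee at the populations where the identification result applies. In this paper, we determine how much too narrow the bands can be.

A finite answer is not to be expected. When the fit is exact and some donor has weight zero, the estimator is in general only directionally differentiable, and the bootstrap is inconsistent. The error depends on a cone of arbitrary shape and dimension. Nevertheless, multiplying the half-width by $1+\sqrt2$ always gives asymptotic coverage of at least $1-2\alpha$. For any smaller multiplier, worst-case coverage decays exponentially in the number of donors times the number of pre-treatment periods.

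We obtain this result by comparing the estimation error with the errors of the replicates around the *true* value. Divided by $\sqrt2$, each of the latter is asymptotically a correlated copy of the former, so the two can be compared by rank without estimating either law. This leads to three further contributions. First, the guarantee holds for general directionally differentiable maps and for every resample size $m$ proportional to the sample size $n$. For instance, the band with no rescaling at all has a coverage guarantee over this class exactly when $\lim m/n\le1/3$. Second, letting the resamples share a specified fraction of their draws produces asymptotically exact confidence sets. Third, we cover VGW's ordinal estimator, whose bands were reported without a validity result.

Our paper relates to three literatures. The first concerns bootstrap failure. Dümbgen (1993) derived the bootstrap limit for directionally differentiable maps, Andrews (2000) showed inconsistency at boundaries, and Fang and Santos (2019) showed that consistency under a Gaussian limit requires a linear derivative. The standard remedies estimate that derivative or send a resampling ratio or step size to zero (Dümbgen, 1993; Politis and Romano, 1994; Hong and Li, 2018; Fang and Santos, 2019). Conservative alternatives use further information about the statistic, such as its sensitivity to shifts of the data (Austern and Syrgkanis, 2020) or its median bias (Kuchibhotla et al., 2024). Shao and Politis (2013) calibrate subsampling at a fixed ratio when the estimator is asymptotically Gaussian. Paul and Kuchibhotla (2026) bound coverage with finitely many replicates, up to a discrepancy that vanishes under bootstrap consistency. To our knowledge, no universal correction of the ordinary bootstrap band was known for directionally differentiable maps.

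The second literature concerns inference for synthetic controls. Li (2020) handles constrained weights by subsampling. Canen and Song (2025) construct uniformly valid confidence sets for simplex-valued weights, including distributional ones, and Wied (2026) obtains Gaussian limits by allowing negative weights. These papers change the procedure. We ask what can be concluded from the bands already in use.

The third supplies our rank inequalities. Besag and Clifford (1989) obtain exact Monte Carlo tests by generating all copies from a common intermediate state, and our shared resamples implement that device. Barber and Ramdas (2026), extending Meng (1994), show that dropping joint exchangeability costs at most a factor of two under a forward–backward condition. Proposition A-1 is a Gaussian instance of these results. What is new is their application to an inconsistent bootstrap, the resulting constant, and its sharpness.

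Section 2 describes the estimators and the bands, Section 3 presents the results, and Section 4 concludes. The appendices contain the formal statements and proofs.

## 2. Econometric Approach

### 2.1 Data

There are firms $j=0,\dots,J$ and periods $t=1,\dots,T$, where $T=t^*+1$. Firm $0$ is treated in period $T$. Each firm-period cell contains $n$ independent draws from $F_{jt}$, and the cells are independent. A *population* is the array $(F_{jt})$. Limits are taken as $n\to\infty$ with $J$ and $t^*$ fixed.

A continuous outcome, such as tenure, is described by the quantile functions $Q_{jt}=F_{jt}^{-1}$ on a nondegenerate compact interval $\mathcal Q\subseteq[0,1]$. An ordinal outcome, such as a job title, takes values in $\{1,\dots,K\}$. Appendix B gives the regularity conditions, which for continuous outcomes are those of VGW.

### 2.2 Estimation

Let $\Delta^J$ be the unit simplex. For continuous outcomes, the weights and the estimand are

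$$
\lambda_t=\operatorname*{argmin}_{\lambda\in\Delta^J}\int_{\mathcal Q}\Big(\sum_{j=1}^J\lambda_jQ_{jt}-Q_{0t}\Big)^2dq,\qquad
\lambda^*=\frac1{t^*}\sum_{t\le t^*}\lambda_t,\qquad
\tau=Q_{0T}-\sum_{j=1}^J\lambda_j^*Q_{jT}. \tag{1}
$$

For ordinal outcomes, $\lambda_t$ minimizes $\sum_{y<K}|\sum_j\lambda_jF_{jt}(y)-F_{0t}(y)|$, and $\tau=F_{0T}-\sum_j\lambda^*_jF_{jT}$. VGW do not specify a choice among multiple minimizers, and we take the one of smallest Euclidean norm. The estimator $\hat\tau$ applies these formulas to the empirical distributions.

We call a continuous population *identified* if the minimum in (1) is zero and the untreated quantile functions of all firms evolve by common increasing affine maps. Then $\tau$ is the quantile treatment effect (Gunsilius, 2023).

Exact fit is a null event under every nondegenerate Gaussian measure on $L^2(\mathcal Q)^{J+1}$. To see this, fix orthonormal functions $f_0,\dots,f_J$. The matrix $(\langle Q_{jt},f_i\rangle)_{i,j=0}^J$ has a density under such a measure, but it is singular when the fit is exact.

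To construct bands, fix integers $1\le k\le B$ and set $\alpha=k/(B+1)$. Each replicate $\tilde\tau_1,\dots,\tilde\tau_B$ is computed from $m$ draws with replacement from every cell, where $m/n\to\kappa\in(0,\infty)$. Let $\|\cdot\|$ be the supremum norm, let $\hat d$ be the $k$-th largest of the distances $\|\tilde\tau_b-\hat\tau\|$, and define

$$
C(c)=\{x:\|x-\hat\tau\|\le c\,\hat d\}. \tag{2}
$$

VGW's band has $\kappa=1$ and $c=1$. Throughout, we write

$$
r=\sqrt{1+1/\kappa},\qquad c_\kappa=\frac1{r-1}=\kappa+\sqrt{\kappa^2+\kappa}.
$$

Under *independent resampling*, the usual scheme, the $B$ resamples are drawn independently. Under *shared resampling*, the first $\lfloor m/(r+1)\rfloor$ draws in each cell are common to all resamples and the rest are independent. In both schemes, each resample on its own is an ordinary bootstrap sample.

## 3. Results

### 3.1 The effect of widening on coverage

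At every population satisfying the regularity conditions, and for both estimators, Theorem A-2 gives

$$
\liminf_{n\to\infty}P\{\tau\in C(c_\kappa)\}\ \ge\
\begin{cases}1-2\alpha&\text{under independent resampling,}\\ 1-\alpha&\text{under shared resampling.}\end{cases} \tag{3}
$$

No null set is excluded. For $c<c_\kappa$, Theorem A-3 provides $\eta=\eta(c,\kappa)>0$ such that, under either scheme,

$$
\inf_{\text{identified populations}}\ \limsup_{n\to\infty}P\{\tau\in C(c)\}\ \le\ \frac4\alpha\,e^{-\eta(J-1)t^*}. \tag{4}
$$

Worst-case coverage over all designs therefore jumps from zero to at least $1-2\alpha$ at $c=c_\kappa$. The jump occurs even if attention is restricted to two donors, or to one pre-treatment period. The customary $m$-out-of-$n$ rescaling, $c=\sqrt\kappa$, lies below the threshold for every $\kappa>0$.

**Table 1: Sharp multipliers**

| Resample size | Multiplier $c_\kappa$ | Shared fraction | Relative width |
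|---|---|---|---|
| $n$ | $1+\sqrt2$ | $\sqrt2-1$ | 2.41 |
| $n/3$ | $1$ | $1/3$ | 1.73 |
| $n/8$ | $1/2$ | $1/4$ | 1.41 |
| $n/24$ | $1/4$ | $1/6$ | 1.22 |

*Note:* relative width is $c_\kappa/\sqrt\kappa$. It compares $C(c_\kappa)$ under independent resampling with the ordinary band, at a population where the estimator is fully differentiable.

### 3.2 Where Does the Missing Coverage Go?

The intuition for the constant is as follows. A weight whose true value is zero can only be overestimated, and averaging over periods does not remove this bias. The bias is proportional to the noise level. A replicate contains both sampling and resampling noise, so its bias is $r$ times that of the estimator. The difference $\tilde\tau_b-\hat\tau$ thus displays $r-1$ times the bias, or about 41% of it when $m=n$. The reciprocal $1/(r-1)$ is an extrapolation coefficient of the kind used in the generalized jackknife (Schucany et al., 1971). The content of (3) is that no other form of nonlinearity calls for a larger multiplier.

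The passage from $\alpha$ to $2\alpha$ has a different source: independent replicates are more correlated with the estimator than with each other. For general maps this loss is real. Proposition A-2 exhibits noncoverage above $1.28\alpha$ when $m=n$.

Sharing draws equalizes the correlations. The set

$$
\mathcal E=\{x:\ \|\tilde\tau_b-x\|>r\|\hat\tau-x\|\ \text{ for at least }k\text{ indices }b\} \tag{5}
$$

lies inside $C(c_\kappa)$, and under shared resampling its coverage converges to exactly $1-\alpha$. For a scalar effect, the order statistics of $\hat\tau-c_\kappa(\tilde\tau_b-\hat\tau)$ are then asymptotically exact confidence limits. Neither construction requires a derivative estimate or a vanishing tuning parameter.

### 3.3 Discussion

The first line of (3) can be applied to a published figure. Under the stated assumptions, an estimate exceeding 2.42 times the half-width of a nominal 95% band (2) is asymptotically significant at the 10% level, whether or not the bootstrap is consistent.

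Several limits should be kept in view. First, the guarantees hold at each fixed population, as does VGW's theorem. Proposition A-4 shows that no multiplier makes the bands uniformly valid over weights of order $n^{-1/2}$. The $m$-out-of-$n$ bootstrap with $m/n\to0$ fails there too.

Second, shared resampling is a randomized procedure, and the influence of the common draws does not vanish as $B$ grows.

Third, the populations behind (4) are built to be unfavorable. They do not show that the bands undercover in VGW's application, whose data we have not reanalyzed.

## 4. Conclusion

The bootstrap band for distributional synthetic controls can have coverage arbitrarily close to zero at an identified population. Widening it by $1+\sqrt2$ restores coverage of at least $1-2\alpha$, and no smaller factor gives any guarantee across designs. The same threshold governs directionally differentiable maps in general. We leave open the best multiplier for a given small design, and the exact worst-case noncoverage of the ordinary bootstrap at the threshold, which for general maps and large $B$ lies between $1.28\alpha$ and $2\alpha$.

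## References

Andrews, D. W. K. (2000), 'Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space', *Econometrica* 68, 399–405.

Austern, M. and Syrgkanis, V. (2020), 'Asymptotics of the empirical bootstrap method beyond asymptotic normality', arXiv:2011.11248.

Barber, R. F. and Ramdas, A. (2026), 'Monte Carlo testing: non-asymptotic guarantees without joint exchangeability', arXiv:2607.23010.

Besag, J. and Clifford, P. (1989), 'Generalized Monte Carlo significance tests', *Biometrika* 76, 633–642.

Canen, N. and Song, K. (2025), 'Simple inference on a simplex-valued weight', arXiv:2501.15692.

Dümbgen, L. (1993), 'On nondifferentiable functions and the bootstrap', *Probability Theory and Related Fields* 95, 125–140.

Fang, Z. and Santos, A. (2019), 'Inference on directionally differentiable functions', *Review of Economic Studies* 86, 377–412.

Gunsilius, F. (2023), 'Distributional synthetic controls', *Econometrica* 91, 1105–1117.

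Hong, H. and Li, J. (2018), 'The numerical delta method', *Journal of Econometrics* 206, 379–394.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024), 'The HulC: confidence regions from convex hulls', *Journal of the Royal Statistical Society B* 86, 586–622.

Li, K. T. (2020), 'Statistical inference for average treatment effects estimated by synthetic control methods', *Journal of the American Statistical Association* 115, 2068–2083.

Meng, X.-L. (1994), 'Posterior predictive p-values', *Annals of Statistics* 22, 1142–1160.

Nelson, E. (1973), 'The free Markoff field', *Journal of Functional Analysis* 12, 211–227.

Paul, M. and Kuchibhotla, A. K. (2026), 'On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more', arXiv:2604.15229.

Politis, D. N. and Romano, J. P. (1994), 'Large sample confidence regions based on subsamples under minimal assumptions', *Annals of Statistics* 22, 2031–2050.

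Robinson, S. M. (1981), 'Some continuity properties of polyhedral multifunctions', *Mathematical Programming Study* 14, 206–214.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971), 'On bias reduction in estimation', *Journal of the American Statistical Association* 66, 524–533.

Shao, X. and Politis, D. N. (2013), 'Fixed b subsampling and the block bootstrap: improved confidence sets based on p-value calibration', *Journal of the Royal Statistical Society B* 75, 161–184.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Van Dijcke, D., Gunsilius, F. and Wright, A. (2024), 'Return to office and the tenure distribution', arXiv:2405.04352, version of September 2026.

# Appendix

## A. Bootstrapping a directionally differentiable map

Let $\mathbb D$ and $\mathbb E$ be normed spaces and let $\phi:\mathbb D_\phi\subseteq\mathbb D\to\mathbb E$. A parameter $\theta$, its estimator $\hat\theta$, and replicates $\tilde\theta_1,\dots,\tilde\theta_B$ take values in $\mathbb D_\phi$. Their images under $\phi$ are $\tau$, $\hat\tau$ and $\tilde\tau_b$. Define $C(c)$ and $\mathcal E$ by (2) and (5), using the norm of $\mathbb E$. Weak convergence is as in van der Vaart and Wellner (1996), and coverage events are assumed measurable.

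Let $Z_0,G_0,\dots,G_B$ be independent copies of a tight centered Gaussian element of $\mathbb D$, and put

$$
Z_b=\frac1r\Big[Z_0+\kappa^{-1/2}\big(\sqrt\omega\,G_0+\sqrt{1-\omega}\,G_b\big)\Big],\qquad b=1,\dots,B.
$$

Here $\omega=0$ for independent resampling and $\omega=1/(r+1)$ for shared resampling. Each $Z_b$ has the law of $Z_0$.

**Assumption 1.**

(i) $\sqrt n(\hat\theta-\theta,\tilde\theta_1-\theta,\dots,\tilde\theta_B-\theta)\rightsquigarrow(Z_0,rZ_1,\dots,rZ_B)$.

(ii) There are a Borel cone $\mathcal C$ with $P(Z_0\in\mathcal C)=1$ and a positively homogeneous Borel map $\psi:\mathcal C\to\mathbb E$ such that
$$
\epsilon_n^{-1}\{\phi(\theta+\epsilon_nz_n)-\phi(\theta)\}\to\psi(z)
$$
whenever $\epsilon_n\downarrow0$, $z_n\to z\in\mathcal C$ and $\theta+\epsilon_nz_n\in\mathbb D_\phi$.

(iii) The law of $\|\psi(Z_0)\|$ has no atoms.

Part (i) says that the bootstrap works for $\hat\theta$. Part (ii) is implied by Hadamard directional differentiability, but requires it only in almost every direction. The next proposition is the rank inequality credited in the introduction to Besag and Clifford (1989) and Barber and Ramdas (2026). We include a proof for this setting.

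**Proposition A-1.** *Let $g$ be a real Borel function such that $g(Z_0)$ has no atoms, and let $N=\#\{b\ge1:g(Z_b)>g(Z_0)\}$. Almost surely, $g(Z_b)\ne g(Z_0)$ for all $b\ge1$. Under independent resampling, $P(N<k)\le2\alpha$. Under shared resampling, $N$ is uniform on $\{0,\dots,B\}$.*

*Proof.* Each $Z_b$ is a linear combination of independent copies of $Z_0$. Their joint law is determined by the inner products of the coefficient vectors, which we call correlations. The correlation of $Z_0$ with $Z_b$ is $\rho=1/r$. That of two distinct replicates is $\{1+\omega(r^2-1)\}/r^2$.

*Step 1: Ties.* The hypercontractive inequality (Nelson, 1973) gives, for every Borel set $A$,
$$
P(Z_0\in A,\ Z_b\in A)\le P(Z_0\in A)^{2/(1+\rho)}.
$$
Partition the line into $L$ intervals, each containing $g(Z_0)$ with probability $1/L$. Then $P\{g(Z_b)=g(Z_0)\}\le L^{1-2/(1+\rho)}$, which tends to zero as $L\to\infty$.

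*Step 2: Shared resampling.* If $\omega=1/(r+1)$, all correlations equal $1/r$. Hence $(Z_0,\dots,Z_B)$ is exchangeable. There are no ties, so the rank of $g(Z_0)$ is uniform.

*Step 3: Independent resampling.* Let $p(z)=P\{g(Z_1)\ge g(z)\mid Z_0=z\}$. Fix $u\in[0,1]$, and put $A=\{p\le u\}$ and $a=P(Z_0\in A)$.

The pair $(Z_0,Z_1)$ has the law of $(\sqrt\rho X+\sqrt{1-\rho}X_0,\ \sqrt\rho X+\sqrt{1-\rho}X_1)$, where $X,X_0,X_1$ are independent copies of $Z_0$. Its components are therefore conditionally independent and identically distributed. Jensen's inequality and symmetry give
$$
a^2\le P(Z_0\in A,\ Z_1\in A)\le2P\{Z_0\in A,\ g(Z_1)\ge g(Z_0)\}\le2ua .
$$
Thus $P\{p(Z_0)\le u\}\le2u$.

Given $Z_0$, the count $N$ is binomial with parameters $B$ and $p(Z_0)$. Let $U_{(k)}$ be the $k$-th smallest of $B$ independent uniform variables, independent of $Z_0$. Then
$$
P(N<k)=P\{p(Z_0)<U_{(k)}\}\le2E\,U_{(k)}=\frac{2k}{B+1}.\qquad\square
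$$

**Theorem A-1.** *Let Assumption 1 hold. Then $\mathcal E\subseteq C(c_\kappa)$, and:*

*(i) Under independent resampling, $\lim_nP(\tau\in\mathcal E)\ge1-2\alpha$.*

*(ii) Under shared resampling, $\lim_nP(\tau\in\mathcal E)=1-\alpha$.*

*(iii) Let $\mathbb E=\mathbb R$ and $\tau_b^\dagger=\hat\tau-c_\kappa(\tilde\tau_b-\hat\tau)$. Under shared resampling, the probability that $\tau$ lies below the $k$-th smallest $\tau_b^\dagger$ tends to $\alpha$. So does the probability that it lies above the $k$-th largest.*

*Proof.* If $\|\tilde\tau_b-x\|>r\|\hat\tau-x\|$, the triangle inequality gives $\|\tilde\tau_b-\hat\tau\|>(r-1)\|\hat\tau-x\|$. If this holds for $k$ indices, then $\|\hat\tau-x\|<c_\kappa\hat d$. Hence $\mathcal E\subseteq C(c_\kappa)$.

Almost surely, $Z_0$ and all the $rZ_b$ lie in $\mathcal C$. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) and homogeneity give
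$$
\sqrt n\big(\hat\tau-\tau,\ (\tilde\tau_b-\tau)_{b\ge1}\big)\rightsquigarrow\big(\psi(Z_0),\ (r\psi(Z_b))_{b\ge1}\big). \tag{A-1}
$$
With $g=\|\psi\|$, it follows that, jointly in $b$,
$$
\sqrt n\big(\|\tilde\tau_b-\tau\|-r\|\hat\tau-\tau\|\big)\rightsquigarrow r\{g(Z_b)-g(Z_0)\}.
$$
These limits are almost surely nonzero, so $P(\tau\in\mathcal E)\to P(N\ge k)$. Proposition A-1 yields (i) and (ii).

In the scalar case, (A-1) gives $\sqrt n(\tau^\dagger_b-\tau)\rightsquigarrow rc_\kappa\{\psi(Z_0)-\psi(Z_b)\}$, jointly in $b$. By Proposition A-1 with $g=\psi$, these limits are almost surely nonzero and the number of negative ones is uniform on $\{0,\dots,B\}$. This proves (iii). $\square$

The factor two in part (i) cannot be replaced by one, even for the larger set $C(c_\kappa)$. Let $\Phi$ be the standard normal distribution function and let $\beta=\sqrt{(r-1)/(r+1)}$.

**Proposition A-2.** *Fix $\alpha_0\in(0,1/2)$, $u>0$ and $\varepsilon>0$, and let $k=\lfloor\alpha_0(B+1)\rfloor$. For every sufficiently large $B$, some real function of a vector of means satisfies Assumption 1 under independent resampling and has*
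$$
\liminf_nP\{\tau\notin C(c_\kappa)\}\ge\alpha_0\,\frac{\Phi(u)}{\Phi(\beta u)}-\varepsilon .
$$

For $\kappa=1$ and $u=1.25$, the ratio exceeds $1.28$. Its supremum over $\kappa$ and $u$ is $2$.

*Proof.* Take standard normal observations in $\mathbb R^{2+d}$, with mean $\theta=0$. Put $a=\alpha_0/\Phi(\beta u)<1$ and
$$
H(x,y)=1+(r-1)\Phi(x)\,\mathbf 1\{Ly\bmod1<a\}\in[1,r).
$$
For $v\in\mathbb R^d$, let $R=|v|/\sqrt d$ and $\phi(x,y,v)=R\,H(x/R,y/R)$, with $\phi=0$ when $v=0$. This map is homogeneous, and it is continuous and positive almost everywhere. Assumption 1 holds with $\psi=\phi$, part (iii) following from polar coordinates.

Write $Z_b=(X_b,Y_b,V_b)$. As $d\to\infty$, $\psi(Z_b)\to H_b:=H(X_b,Y_b)$ in probability. Since $rH_b>H_0$, the inequality $c_\kappa|rH_b-H_0|<H_0$ is equivalent to $H_b<H_0$. Noncoverage is an open condition. By (A-1), its lower limit as $n\to\infty$ and then $d\to\infty$ is at least the probability that fewer than $k$ indices $b\ge1$ satisfy $H_b\ge H_0$.

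Now let $L\to\infty$. The vector $(Y_b)$ has a density, so by the Riemann–Lebesgue lemma the variables $LY_b\bmod1$ converge in law to independent uniforms. They are independent of $(X_b)$. In the limit, the indicator in $H_0$ equals one with probability $a$. Given this event and $X_0=x$, the events $\{H_b\ge H_0\}$ are independent, each with probability $a\Phi(-\beta x)$. This is below $\alpha_0$ when $x>-u$. By the law of large numbers, the lower bound is at least $a\Phi(u)-o(1)$ as $B\to\infty$. Choose $B$, then $L$, then $d$ sufficiently large. $\square$

## B. Coverage for distributional synthetic controls

**Assumption 2 (continuous outcomes).** One of the following holds: each $F_{jt}$ is supported on a compact interval on which it has a continuous positive density; or $\mathcal Q\subset(0,1)$ and each $F_{jt}$ has a continuous positive density on a neighborhood of $Q_{jt}(\mathcal Q)$. In addition, for $t\le t^*$, the Gram matrix of $Q_{1t},\dots,Q_{Jt}$ in $L^2(\mathcal Q)$ is positive definite.

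Quantile functions are extended to $0$ and $1$ by one-sided limits. For ordinal outcomes, let $p_{jt}\in\mathbb R^K$ be the vector of probabilities.

**Assumption 3 (ordinal outcomes).** We have $0<F_{0T}(y)<1$ for $y<K$. For each $t\le t^*$, either (a) the population objective has a unique minimizer, or (b) $p_{0t}$ is interior to the convex hull of $p_{1t},\dots,p_{Jt}$, relative to the hyperplane of vectors summing to one.

Case (b) allows a continuum of exactly fitting weights, as can occur with VGW's 31 donors and 10 titles.

We use the following facts about semialgebraic sets (van den Dries, 1998, Chapters 2–4).

- **(S1)** Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic.
- **(S2)** A bounded semialgebraic function on $(0,\epsilon)$ has a limit at $0$.
- **(S3)** A semialgebraic function on a nonempty open subset of $\mathbb R^p$ has a graph of dimension $p$, and its discontinuity set has dimension less than $p$.
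- **(S4)** A nonempty semialgebraic set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$.
- **(S5)** A semialgebraic subset of $\mathbb R^d\times\mathbb R$ of dimension at most $d$ has a finite fiber over almost every point of $\mathbb R^d$.

**Proposition A-3.** *Under Assumption 2 or Assumption 3, the corresponding estimator satisfies Assumption 1 for both resampling schemes.*

*Proof.* *Step 1: Joint convergence.* The empirical distribution function of a block of resampled observations can be represented as $\hat U\circ\hat F_{jt}$, where $\hat U$ is the empirical distribution function of independent uniforms. Apply Donsker's theorem to the data, the shared block and the $B$ remaining blocks. Together with the Glivenko–Cantelli theorem, this gives independent $F_{jt}$-Brownian bridges as limits.

A block of size $m'$ enters $\sqrt n(\tilde F_{jt}-\hat F_{jt})$ with coefficient $\sqrt{nm'}/m$. This tends to $\sqrt{\omega/\kappa}$ for the shared block and to $\sqrt{(1-\omega)/\kappa}$ for each other block. Assumption 1(i) follows for distribution functions, and hence for probability vectors.

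Under Assumption 2, inversion is Hadamard differentiable tangentially to continuous functions (van der Vaart and Wellner, 1996, Lemma 3.9.23). So (i) also holds for $\theta=(Q_{jt})$, with $\mathbb D$ the arrays of bounded Borel functions on $\mathcal Q$. The coordinates of $Z_0$ are $Q'_{jt}\mathbb B_{jt}$, for independent standard Brownian bridges $\mathbb B_{jt}$.

*Step 2: The derivative for continuous outcomes.* The weights minimize $\lambda^\top H\lambda-2h^\top\lambda$ over $\Delta^J$, where the entries of $H$ and $h$ are inner products of quantile functions. Let $\lambda$ and $\lambda'$ be the solutions for $(H,h)$ and $(H',h')$. Adding their variational inequalities gives
$$
(\lambda'-\lambda)^\top H(\lambda'-\lambda)\le\{(H-H')\lambda'+h'-h\}^\top(\lambda'-\lambda).
$$
The solution map is therefore locally Lipschitz where $H$ is positive definite. It is semialgebraic by (S1), so its difference quotients along rays converge by (S2). The Lipschitz property upgrades this to Hadamard directional differentiability. By the chain and product rules, (ii) holds with $\mathcal C=\mathbb D$ and
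$$
\psi(z)=z_{0T}-\sum_j\lambda_j^*z_{jT}-\sum_j\dot\lambda_j(z)\,Q_{jT}. \tag{A-2}
$$
The derivative $\dot\lambda(z)$ of $\lambda^*$ depends only on pre-treatment coordinates.

*Step 3: Absence of atoms.* At $z=Z_0$, denote the first two terms of (A-2) by $W$. This process is independent of $\dot\lambda(Z_0)$. It suffices to show that $\|W-f\|$ has no atoms for each fixed $f\in C^1(\mathcal Q)$.

Let $\xi=\mathbb B_{0T}(1/2)$. Then
$$
W(q)=2\xi\,Q'_{0T}(q)\min(q,1-q)+W^\perp(q),
$$
with $W^\perp$ independent of $\xi$. On a compact interval $I\subseteq\mathcal Q\cap(0,1)$, the coefficient of $\xi$ is bounded below by a positive constant. Thus $\sup_I|W-f|$ is the maximum of a strictly increasing and a strictly decreasing function of $\xi$. It takes each value at most twice, and so has no atoms.

It remains to show that $|W-f|$ is almost surely not maximized at $0$ or $1$. Suppose $0\in\mathcal Q$, and put $q_i=\delta^i$ for $i=1,\dots,L$. As $\delta\downarrow0$, the variables $W(q_i)/\sqrt{q_i}$ converge jointly to independent nondegenerate centered normals, while $\{f(q_i)-f(0)\}/\sqrt{q_i}\to0$. Since $W(0)=0$, the probability that $W-f$ has a global extremum at $0$ is at most $2^{1-L}$, for every $L$. The endpoint $1$ is symmetric. Hence $\|W-f\|$ almost surely equals the supremum over one of countably many intervals $I$, and (iii) follows.

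*Step 4: Stability of the ordinal weights.* Parametrize by deviations $z$ from $(p_{jt})$, so that $\theta=0$. Let $\mathbb D\cong\mathbb R^d$ consist of arrays that sum to zero in each cell and vanish wherever $p_{jt}$ does. Then $\phi$ is defined near $0$ and is semialgebraic, and $Z_0$ has a density on $\mathbb D$. We show that the weights change by $O(|z|)$.

In case (a), the objective is convex and piecewise affine on a polytope, with a unique minimizer. It therefore grows at least linearly away from that minimizer. A perturbation changes the objective uniformly by $O(|z|)$, which proves the claim.

In case (b), let $A$ have columns $p_{1t},\dots,p_{Jt}$, let $p=p_{0t}$, and mark perturbed values by primes. The vector $p$ is interior to $\{A\mu:\mu\ge0,\ |\mu|_1\le2\}$ in $\mathbb R^K$. So there is $\delta>0$ such that, for all small $z$ and all $y\in\mathbb R^K$,
$$
\max_{\mu\ge0,\ |\mu|_1\le2}y^\top A'\mu\ \ge\ y^\top p'+\delta|y|. \tag{A-3}
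$$
By separation, $A'\lambda=p'$ has a nonnegative solution, and every such solution sums to one. The selected weight $\lambda'$ is the solution of smallest norm. It is characterized by the existence of a multiplier $y'$ with
$$
\lambda'=(A'^\top y')^+,\qquad A'\lambda'=p'.
$$
These equations imply $y'^\top p'=|\lambda'|^2\ge0$ and $A'^\top y'\le1$ coordinatewise. Hence $|y'|\le2/\delta$ by (A-3).

It follows that the piecewise affine map $\Psi(\lambda,y)=(\lambda-(A^\top y)^+,\ A\lambda-p)$ satisfies $\Psi(\lambda',y')=O(|z|)$. For a piecewise affine map having a zero, the distance from $x$ to the zero set is at most a constant times $|\Psi(x)|$ whenever $|\Psi(x)|$ is sufficiently small (Robinson, 1981). Every zero of $\Psi$ has first component $\lambda_t$. Thus $|\lambda'-\lambda_t|=O(|z|)$.

*Step 5: The derivative for ordinal outcomes.* Let $f$ be a coordinate of $\phi-\phi(0)$, set to zero outside a small ball. By Step 4, the semialgebraic function $g(\epsilon,z)=f(\epsilon z)/\epsilon$ on $(0,\infty)\times\mathbb R^d$ is bounded by a constant times $|z|$.

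Let $S$ be its discontinuity set and $\Gamma$ its graph. By (S3) and (S4), $\bar S\cap\{\epsilon=0\}$ has dimension less than $d$, and $\bar\Gamma\cap\{\epsilon=0\}$ has dimension at most $d$. So for almost every $z$, the function $g$ is continuous on all small half-balls around $(0,z)$ and, by (S5), has finitely many cluster values at that point. The half-balls are connected, so every number between the lower and upper limits of $g$ is a cluster value. The two limits must coincide.

The directions in which all coordinates have a limit form a semialgebraic cone of full measure, on which the limit is semialgebraic and homogeneous. This proves (ii). Finally, each coordinate of $\psi(Z_0)$ with $y<K$ contains an independent nondegenerate normal summand from the treated post-treatment cell. This proves (iii). $\square$

**Theorem A-2.** *At every population satisfying Assumption 2 or Assumption 3, the bounds (3) hold, and $P(\tau\in\mathcal E)\to1-\alpha$ under shared resampling. Theorem A-1(iii) applies to $\tau(q)$ for each $q\in\mathcal Q\cap(0,1)$ in the continuous case, and to $\tau(y)$ for each $y<K$ in the ordinal case.*

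*Proof.* Combine Proposition A-3 with Theorem A-1. Each scalar limit contains an independent nondegenerate normal summand, so it has no atoms. $\square$

## C. Sharpness of the multiplier

Both results in this appendix use one family of populations. Let $e_1,\dots,e_{J-1}$ be linearly independent smooth functions with compact support in the interior of $\mathcal Q$. In every period, set
$$
Q_{0t}(q)=Q_{1t}(q)=q,\qquad Q_{i+1,t}(q)=q+\delta e_i(q), \tag{A-4}
$$
where $\delta>0$ is small enough that all derivatives exceed $1/2$. Assumption 2 holds, the population is identified, $\lambda^*=(1,0,\dots,0)$ and $\tau=0$.

For a direction $z$, write $w_t(z)=z_{0t}-z_{1t}$. Perturb the population by $\epsilon z$ and write the weights as $\lambda^*+\epsilon x$. The objective in (1), divided by $\epsilon^2$, becomes
$$
\Big\|\sum_jx_j(Q_{jt}+\epsilon z_{jt})-w_t(z)\Big\|_2^2 .
$$
As $\epsilon\downarrow0$, the feasible sets for $x$ increase to the tangent cone of $\Delta^J$ at $\lambda^*$. The minimizers converge by Step 2 above, so their limit minimizes the limiting objective over that cone. Consequently,
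$$
\psi(z)=w_T(z)-\frac1{t^*}\sum_{t\le t^*}\Pi\,w_t(z), \tag{A-5}
$$
where $\Pi$ is the $L^2(\mathcal Q)$ projection onto the convex cone generated by the $e_i$. For each $b$, the processes $w_t(Z_b)$ are independent copies of $\sqrt2\,\mathbb B$. Their joint law over $b$ and $t$ does not depend on the $e_i$ or on $\delta$.

Call $u=\chi''$ a *ripple* if $\chi$ is smooth, has compact support in the interior of $\mathcal Q$, and satisfies $\|\chi''\|_2=1$. The covariance kernel of the Brownian bridge inverts $-d^2/dq^2$, so
$$
\operatorname{Cov}\big(\langle\mathbb B,\chi_1''\rangle,\langle\mathbb B,\chi_2''\rangle\big)=\int\chi_1'\chi_2' .
$$
Ripples placed on disjoint intervals are therefore orthonormal and have independent coefficients $\langle\mathbb B,u\rangle$. Translation preserves the variance of the coefficient. Compressing a ripple by a factor $\ell$ and renormalizing multiplies that variance by $\ell^2$.

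We also use smooth *spikes* $s_M$, supported in the interior of $\mathcal Q$ away from the ripples, with $\|s_M\|=M$ and $\|s_M\|_2\to0$ as $M\to\infty$.

**Theorem A-3.** *Let $0<c<c_\kappa$. There is $\eta>0$, depending only on $c$ and $\kappa$, such that (4) holds for all $J\ge2$, $t^*\ge1$ and $1\le k\le B$, under either resampling scheme. The infimum may be restricted to populations of the form (A-4).*

*Proof.* *Step 1: Reduction to a sum of positive parts.* Take translates $u_1,\dots,u_{J-1}$ of one ripple on disjoint intervals, and set $e_i=u_i+s_M$. Then $\Pi w=\sum_ia_iu_i+(\sum_ia_i)s_M$, where $a\ge0$ minimizes
$$
|a|^2+\|s_M\|_2^2\Big(\sum_ia_i\Big)^2-2\sum_ia_i\langle w,u_i+s_M\rangle .
$$
These objectives are uniformly strongly convex and their coefficients converge. Hence $a_i\to\langle w,u_i\rangle^+$ as $M\to\infty$.

Let $\sigma^2$ be the common variance of the $\langle w_t(Z_0),u_i\rangle$, and define
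$$
S_b=\frac1\sigma\sum_{t\le t^*}\sum_{i<J}\langle w_t(Z_b),u_i\rangle^+ .
$$
By (A-5), almost surely as $M\to\infty$,
$$
\frac{t^*}{\sigma M}\|\psi(Z_0)\|\to S_0,\qquad
\frac{t^*}{\sigma M}\|r\psi(Z_b)-\psi(Z_0)\|\to|rS_b-S_0| .
$$
Coverage is a closed condition on these quantities. Apply (A-1) and the portmanteau theorem, first in $n$ and then in $M$, followed by Markov's inequality:
$$
\begin{aligned}
\limsup_M\limsup_nP\{\tau\in C(c)\}
&\le P\{S_0\le c|rS_b-S_0|\text{ for at least }k\text{ indices }b\}\\
&\le\frac Bk\,P\{S_0\le c|rS_1-S_0|\}.
\end{aligned}
$$

*Step 2: Concentration.* Each $S_b$ is the sum of the positive parts of $L=(J-1)t^*$ independent standard normals. It has mean $\mu=L/\sqrt{2\pi}$ and is a $\sqrt L$-Lipschitz function of those normals. Gaussian concentration gives
$$
P(|S_b-\mu|>\varepsilon\mu)\le2e^{-\varepsilon^2L/(4\pi)} .
$$
Since $c(r-1)<1$, we can choose $\varepsilon>0$ with $c\{r-1+(r+1)\varepsilon\}<1-\varepsilon$. If both $S_0$ and $S_1$ lie within $\varepsilon\mu$ of $\mu$, then $c|rS_1-S_0|<S_0$. As $B/k<1/\alpha$, (4) follows with $\eta=\varepsilon^2/(4\pi)$. $\square$

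The multiplier is also sharp under Assumption 3. Take $K=J=2$ and $F_{0t}(1)=F_{1t}(1)=1/2$ in every period. Let $F_{2t}(1)=1/2+\delta$ before treatment and $F_{2T}(1)=3/4$. Then $\psi=w_T-(4\delta t^*)^{-1}\sum_{t\le t^*}w_t^+$. Letting $\delta\downarrow0$ gives the bound of Step 1 with $L=t^*$, and Step 2 applies unchanged.

Our last result shows that the guarantees cannot be made uniform over the weights.

**Proposition A-4.** *Fix $c<\infty$, $\varepsilon>0$, $t^*$, $B$, $k$, $\kappa$ and either resampling scheme. There are three fixed donors and a sequence of identified populations satisfying Assumption 2, in which only the treated firm varies with $n$, such that $\limsup_nP\{\tau\in C(c)\}<\varepsilon$. The same holds for the band $C(c\sqrt{m/n})$ under independent resampling with $m\to\infty$ and $m/n\to0$.*

*Proof.* *Step 1: The drifting population.* Take ripples $u_1,u_2$ on disjoint intervals. Use the donors in (A-4) with
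$$
e_1=u_1+u_2,\qquad e_2=u_1+2u_2+s_M .
$$
Put $v=M^{-1/2}e_2$. As $M\to\infty$, $\|v\|_2\to0$ while $\|v\|\ge\sqrt M$.

In every period, give the treated firm the quantile function $q+v(q)/\sqrt n$. For large $n$ this is a mixture of donors 1 and 3, so the population is identified and $\tau=0$. Generate the firm's observations by applying this function to uniforms. Its empirical quantile function is then $\hat Q+v\circ\hat Q/\sqrt n$, where $\hat Q$ is that of the uniforms, and likewise for each resample.

Center at the fixed population (A-4), where $\phi$ is also zero. The limits in Assumption 1(i) are shifted by the array $\mathbf v$ that has $v$ in the treated coordinates and zero elsewhere. Since $\phi$ is Hadamard directionally differentiable in every direction, we have, jointly,
$$
\sqrt n(\hat\tau-\tau)\rightsquigarrow\psi(Z_0+\mathbf v),\qquad
\sqrt n(\tilde\tau_b-\hat\tau)\rightsquigarrow\psi(rZ_b+\mathbf v)-\psi(Z_0+\mathbf v).
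$$

*Step 2: Donor 3 is not selected.* Let $\Pi_1x=\frac12\langle x,e_1\rangle^+e_1$ be the projection onto the ray through $e_1$. We have $\Pi x=\Pi_1x$ whenever $\langle x-\Pi_1x,e_2\rangle\le0$. For $x=w+v$ and $\xi_i=\langle w,u_i\rangle$, this inner product converges as $M\to\infty$ to
$$
\xi_1+2\xi_2-\tfrac32(\xi_1+\xi_2)^+ .
$$
Suppose $|\xi_2|<|\xi_1|/2$. The limit equals $(\xi_2-\xi_1)/2$ if $\xi_1>0$ and $\xi_1+2\xi_2$ if $\xi_1<0$. It is negative in both cases.

Let $\Omega$ be the event that $|\xi_2|<|\xi_1|/2$ for all $t^*(B+1)$ pre-treatment processes $w=w_t(Z_b)$. The condition is unchanged when $w$ is multiplied by $r$. By compressing $u_2$, we can arrange $P(\Omega)>1-\varepsilon/2$.

On $\Omega$, for all sufficiently large $M$, every projection in (A-5) equals $\Pi_1$ and so stays bounded in supremum norm. The post-treatment term $v$ cancels from the replicate differences, which therefore stay bounded. In contrast, $\|\psi(Z_0+\mathbf v)\|\ge\sqrt M-O(1)$. For a large enough fixed $M$, the upper limit of the coverage is thus below $\varepsilon$.

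If $m\to\infty$ and $m/n\to0$, then $\sqrt m(\tilde\tau_b-\hat\tau)\rightsquigarrow\psi(G_b)$, jointly with the estimation error. The same argument applies with $G_b$ in place of $Z_b$ for $b\ge1$. $\square$
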